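# A Short Convergence Proof for a Monotone Bregman Projection Algorithm in a Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of S. Y. Cho's strong convergence theorem for equilibrium problems and common fixed points of closed multi-valued Bregman quasi-strict pseudocontractions. The main step is a shift of the test point that removes the pseudocontractive term exactly. The strongly coercive convex function that generates the Bregman distance need only be Fréchet differentiable and totally convex at each point. For the parameters $\alpha_n\in[0,1]$, on which the original statement is silent, we assume $\liminf_n\alpha_n<1$. This is less than the original proof uses, and for every sequence in $[0,1]$ that violates it there is a counterexample.

2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 90C33.

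*Keywords.* Bregman projection, shrinking projection method, equilibrium problem, fixed point, total convexity.

## 1. Introduction-Preliminaries

Many problems in optimization ask for a point that satisfies several fixed point and equilibrium conditions at once. Hybrid projection methods approximate such a point in norm, by projecting the starting point onto smaller and smaller convex sets that contain all solutions. Cho [7, Theorem 2.1] obtained a result of this type for an arbitrary family of multi-valued Bregman quasi-strict pseudocontractions. Our aim is an elementary proof of that result.

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. For a differentiable convex function $f:E\to\mathbb R$, the Bregman distance and the modulus of total convexity are
$$D(v,x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle\ge0,\qquad \nu(x,t)=\inf\{D(v,x):\|v-x\|=t\}.$$
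Our standing assumption is the following.

**(F)** The function $f:E\to\mathbb R$ is convex and Fréchet differentiable. It is totally convex, meaning that $\nu(x,t)>0$ for all $x\in E$ and $t>0$. It is strongly coercive, meaning that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

The hypotheses of [7] imply (F). They also require $f$ to be Legendre and bounded on bounded sets, with differentiability and total convexity uniform on bounded sets.

Under (F), $f$ is strictly convex and weakly lower semi-continuous. By reflexivity and coercivity, $f-\xi$ has exactly one minimizer on each nonempty closed convex set $K$, for every $\xi\in E^*$. In particular $D(\cdot,x)$ has exactly one minimizer on $K$, the Bregman projection $P^f_K(x)$. Taking $K=E$ shows that $\nabla f:E\to E^*$ is bijective. Its inverse is the gradient $\nabla f^*$ of the Fenchel conjugate (see [2]); in the convergence proof, $\nabla f^*$ is only a name for this inverse.

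Expanding the definition of $D$ gives the three point identity
$$D(v,b)-D(v,a)=D(a,b)+\langle\nabla f(a)-\nabla f(b),v-a\rangle. \tag{1}$$
Thus $D(\cdot,b)-D(\cdot,a)$ is a continuous affine function with slope $\nabla f(a)-\nabla f(b)$.

Let $T$ assign to each $x\in C$ a nonempty set $Tx\subset C$, and let $F(T)=\{w\in C:w\in Tw\}$. We call $T$ a *Bregman quasi-strict pseudocontraction with constant* $\kappa\in[0,1)$ if $F(T)\ne\emptyset$ and
$$D(w,z)\le D(w,x)+\kappa D(x,z),\qquad\forall x\in C,\ z\in Tx,\ w\in F(T). \tag{2}$$
Taking $x=w$ shows that $Tw=\{w\}$ for $w\in F(T)$, which is how fixed points are written in [7]. We call $T$ *closed* if
$$x_n\to p,\quad z_n\in Tx_n,\quad z_n\to p\quad\Longrightarrow\quad p\in F(T).$$
This holds whenever $T$ has a closed graph, and it is the property for which closedness is invoked in [7].

The equilibrium problem [5] for a bifunction $g:C\times C\to\mathbb R$ has the solution set
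$$EP(g)=\{w\in C:g(w,v)\ge0,\ \forall v\in C\}.$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [13]. Kimura and Takahashi [8] gave an economical treatment for relatively nonexpansive mappings in Banach spaces, based on Mosco convergence. Bregman versions were obtained by Reich and Sabach [11] and, in finite dimensions, by Bauschke, Chen and Wang [3]; see [14] for a recent result. These works concern mappings of quasi-nonexpansive type, corresponding to $\kappa=0$. For quasi-strict pseudocontractions, see [15, 17]. The closest predecessor of Cho's theorem is the result of Wang, Wei and Kumam [16] for one multi-valued mapping and one bifunction.

When $\kappa>0$, the inequality defining the shrinking sets in [7] has an extra term containing $\nabla f(z_n)$, where $z_n\in Tx_n$. The argument of [7] lets this term tend to zero, which tacitly uses a bound on $\nabla f(z_n)$. We observe that the term need not be estimated, because it disappears when the inequality is evaluated at a shifted point. One elementary lemma, applied at the limit of $\{x_n\}$, then gives the convergence of all the auxiliary sequences along a suitable subsequence.

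We know of no earlier use of this shift. It is similar in spirit to the Hilbert space fact that a sufficiently averaged demicontractive mapping is quasi-nonexpansive; see [4]. The other ideas are known. In particular, from [8] we take the plan of identifying the limit as a projection onto $\bigcap_nC_n$ and testing the inequalities there, as well as the condition $\liminf_n\alpha_n<1$. For the convergence of Bregman projections onto varying sets, see [12].

As in [7], bifunctions are subject to four conditions, for all $x,y,z\in C$:

(R-1) $g(x,x)=0$;

(R-2) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;

(R-3) $g(x,y)+g(y,x)\le0$;

(R-4) $g(x,\cdot)$ is convex and weakly lower semi-continuous.

Part (a) of the first lemma is a form of Šmulian's criterion for Fréchet differentiability (compare [1]). Part (b) is a familiar consequence of total convexity (compare [6]).

**Lemma 1.1.** *Assume (F). Let $p\in E$ and let $\{v_n\}$ be any sequence in $E$.*

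*(a) If $D(m_n,v_n)\to0$ for some sequence $m_n\to p$, then $\nabla f(v_n)\to\nabla f(p)$.*

*(b) If $\nabla f(v_n)\to\nabla f(p)$ or $D(v_n,p)\to0$, then $v_n\to p$.*

*In particular, taking $m_n=v_n$ in (a) shows that $\nabla f$ is continuous. Hence $D$ is continuous on $E\times E$.*

*Proof.* Put $s_n=\nabla f(v_n)-\nabla f(p)$ and fix $t>0$.

(a) Let $\omega(t)=\sup\{D(v,p):\|v-p\|\le t\}$. Fréchet differentiability at $p$ says that $\omega(t)/t\to0$ as $t\downarrow0$. The affine function $D(\cdot,p)-D(\cdot,v_n)$ has slope $s_n$. Comparing its values at $m_n+h$ and $m_n$, and dropping two nonpositive terms, we get
$$\langle s_n,h\rangle\le D(m_n+h,p)+D(m_n,v_n).$$
Once $\|m_n-p\|\le t$, the supremum over $\|h\|\le t$ gives $t\|s_n\|\le\omega(2t)+D(m_n,v_n)$. Hence $\limsup_n\|s_n\|\le\omega(2t)/t$. Now let $t\downarrow0$.

(b) Put $\delta=\nu(p,t)/t>0$. The function $D(\cdot,p)$ is convex and vanishes at $p$. So, whenever $\|v_n-p\|\ge t$,
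$$\delta\|v_n-p\|\le D(v_n,p)\le D(v_n,p)+D(p,v_n)=\langle s_n,v_n-p\rangle .$$
For such $n$ we have both $D(v_n,p)\ge\delta t$ and $\|s_n\|\ge\delta$. Under either hypothesis there are only finitely many such $n$. □

The next lemma is Minty's argument [9], in the form used for bifunctions in [5].

**Lemma 1.2.** *Let $g$ satisfy (R-1)–(R-4), let $\varphi:E\to\mathbb R$ be Fréchet differentiable, and let $u\in C$. If $g(v,u)\le\varphi(v)-\varphi(u)$ for all $v\in C$, then $g(u,v)+\langle\nabla\varphi(u),v-u\rangle\ge0$ for all $v\in C$.*

*Proof.* For $v\in C$ and $t\in(0,1)$, put $v_t=tv+(1-t)u$. By (R-1) and (R-4),
$$0\le tg(v_t,v)+(1-t)g(v_t,u)\le tg(v_t,v)+(1-t)\big(\varphi(v_t)-\varphi(u)\big).$$
Divide by $t$, let $t\downarrow0$, and use (R-2). □

The last lemma serves only to show that the algorithm can be run. It is a classical type of existence result (see [5]), and we include a standard minimax proof.

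**Lemma 1.3.** *Assume (F), and let $g$ satisfy (R-1)–(R-4). For every $y\in E$ and $r>0$ there is $u\in C$ such that*
$$rg(u,v)+\langle\nabla f(u)-\nabla f(y),v-u\rangle\ge0,\qquad\forall v\in C.$$

*Proof.* Put $\varphi=D(\cdot,y)/r$ and $G(v,u)=g(v,u)+\varphi(u)-\varphi(v)$. By Lemma 1.2, it suffices to find a point common to the sets $K_v=\{u\in C:G(v,u)\le0\}$, $v\in C$. These sets are closed and convex. They are bounded, because $g(v,\cdot)$ has a continuous affine minorant and $\varphi$ is strongly coercive. Hence they are weakly compact, and it suffices to treat finitely many points $v_1,\dots,v_m$.

Let $A=(G(v_j,v_k))_{j,k}$. By (R-3), $\mu^{\top}A\mu\le0$ for every probability vector $\mu$. Von Neumann's minimax theorem [10], with $\lambda,\mu$ ranging over probability vectors, gives
$$\min_\lambda\max_\mu\mu^{\top}A\lambda=\max_\mu\min_\lambda\mu^{\top}A\lambda\le0 .$$
So some $\lambda$ has $(A\lambda)_j\le0$ for all $j$. By convexity of $G(v_j,\cdot)$, the point $\sum_k\lambda_kv_k$ lies in every $K_{v_j}$. □

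## 2. Main results

The following is Cho's theorem under the weaker assumption (F). The statement in [7] puts no condition on $\{\alpha_n\}$, but its proof uses $\alpha_n\in[0,1]$ and, in its formula (16), the boundedness of $1/(1-\alpha_n)$. Our condition is weaker, and Proposition 2.3 shows that it cannot be relaxed for sequences in $[0,1]$.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $f$ satisfy (F). Let $I$ be a nonempty index set and $\kappa\in[0,1)$. For each $i\in I$, let $T_i$ be a closed multi-valued Bregman quasi-strict pseudocontraction on $C$ with constant $\kappa$, and let $g_i$ satisfy (R-1)–(R-4). Suppose that*
$$\Omega:=\bigcap_{i\in I}\big(F(T_i)\cap EP(g_i)\big)\ne\emptyset .$$
*Let $\alpha_n\in[0,1]$ with $\liminf_n\alpha_n<1$, and let $r_{n,i}>0$ with $\liminf_nr_{n,i}>0$ for each $i$. Then the algorithm*
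$$\begin{cases}
x_0\in E,\quad C_{1,i}=C_1=C,\quad x_1=P^f_{C}(x_0),\\
y_{n,i}=\nabla f^*[\alpha_n\nabla f(x_n)+(1-\alpha_n)\nabla f(z_{n,i})],\quad z_{n,i}\in T_ix_n,\\
u_{n,i}\in C,\quad r_{n,i}g_i(u_{n,i},v)+\langle\nabla f(u_{n,i})-\nabla f(y_{n,i}),v-u_{n,i}\rangle\ge0,\quad\forall v\in C,\\
C_{n+1,i}=\{v\in C_{n,i}:D(v,u_{n,i})\le D(v,y_{n,i})\le D(v,x_n)+\frac{\kappa}{1-\kappa}\langle\nabla f(x_n)-\nabla f(z_{n,i}),x_n-v\rangle\},\\
C_{n+1}=\bigcap_{i\in I}C_{n+1,i},\quad x_{n+1}=P^f_{C_{n+1}}(x_1)
\end{cases}\tag{3}$$
*is well defined, $\Omega$ is closed and convex, and every sequence $\{x_n\}$ generated by (3) converges strongly to $P^f_\Omega(x_1)$.*

*Proof.* Put $c=\kappa/(1-\kappa)$. Whenever $i$ is fixed, we omit it from the notation. By (R-3), the third line of (3) implies
$$r_ng(v,u_n)\le\langle\nabla f(u_n)-\nabla f(y_n),v-u_n\rangle,\qquad\forall v\in C. \tag{4}$$

*Step 1. The sets $C_{n,i}$ are closed and convex and contain $\Omega$.* This is clear for $n=1$. Suppose that it holds for $n$ and all $i$, so that $x_n$ exists, and fix $i$. Lemma 1.3 provides $u_n$. By (1), the two inequalities defining $C_{n+1,i}$ are affine in $v$, so this set is closed and convex.

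Let $w\in\Omega$. By (1) and (4),
$$D(w,y_n)-D(w,u_n)\ge D(u_n,y_n)+r_ng(w,u_n)\ge0,$$
so $w$ satisfies the first inequality. The function $\alpha_nD(\cdot,x_n)+(1-\alpha_n)D(\cdot,z_n)-D(\cdot,y_n)$ is affine with slope zero and is nonnegative at $y_n$, hence everywhere. Together with (2), this gives
$$D(w,y_n)\le\alpha_nD(w,x_n)+(1-\alpha_n)D(w,z_n)\le D(w,x_n)+\kappa D(x_n,z_n).$$
By (1), inequality (2) also reads $(1-\kappa)D(x_n,z_n)\le\langle\nabla f(x_n)-\nabla f(z_n),x_n-w\rangle$. So $w$ satisfies the second inequality. This completes the induction and shows that (3) is well defined.

*Step 2. The sequence $\{x_n\}$ converges to $p:=P^f_K(x_1)$, where $K=\bigcap_nC_n\supset\Omega$.* Since $p\in C_n$, we have $D(x_n,x_1)\le D(p,x_1)$, so $\{x_n\}$ is bounded by coercivity. The sets $C_n$ decrease and are weakly closed, so any weak subsequential limit $q$ lies in $K$. Weak lower semi-continuity gives $D(q,x_1)\le D(p,x_1)$, whence $q=p$. Thus $x_n\rightharpoonup p$. By (1) and $D(x_n,x_1)\le D(p,x_1)$,
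$$D(x_n,p)\le\langle\nabla f(x_1)-\nabla f(p),x_n-p\rangle\to0 .$$
Lemma 1.1(b) gives $x_n\to p$.

*Step 3. The point $p$ lies in $\Omega$.* Fix $i$, and let $n$ run through a subsequence along which $1-\alpha_n$ is bounded away from zero. Define the shifted points
$$m_n=p+\frac{c}{1-\alpha_n}(p-x_n),\qquad\text{so that } m_n\to p .$$
The affine function $D(\cdot,y_n)-D(\cdot,x_n)$ has slope $(1-\alpha_n)(\nabla f(x_n)-\nabla f(z_n))$. Therefore
$$D(m_n,y_n)-D(m_n,x_n)=D(p,y_n)-D(p,x_n)-c\langle\nabla f(x_n)-\nabla f(z_n),x_n-p\rangle .$$
The two inequalities satisfied by $p\in C_{n+1,i}$ thus become
$$D(m_n,y_n)\le D(m_n,x_n),\qquad D(p,u_n)\le D(p,y_n). \tag{5}$$
We now apply Lemma 1.1 three times. First, $D(m_n,x_n)\to0$, so (5) gives $y_n\to p$. Next, $D(p,y_n)\to0$, so (5) gives $u_n\to p$. Finally,
$$\nabla f(z_n)=\nabla f(x_n)+\frac{\nabla f(y_n)-\nabla f(x_n)}{1-\alpha_n}\to\nabla f(p),$$
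so $z_n\to p$.

Since $T$ is closed, $p\in F(T)$. The right side of (4) tends to zero and $\liminf_nr_n>0$, so (R-4) gives $g(v,p)\le0$ for all $v\in C$. Lemma 1.2 with $\varphi=0$ yields $p\in EP(g)$. As $i$ was arbitrary, $p\in\Omega$.

We have shown that $p\in\Omega\subset K$. Hence $p$ is the unique minimizer of $D(\cdot,x_1)$ on $\Omega$, that is, $p=P^f_\Omega(x_1)$. To see that $\Omega$ is closed and convex, start the algorithm at any point $x_0$ of its closed convex hull. Then $x_1=x_0\in K$ by Step 1, so $x_0=p\in\Omega$. □

Since no uniformity is required of $f$, the theorem applies in the class of spaces used in [8]. Let $J$ be the normalized duality mapping. The Kadec–Klee property means that $v_n\rightharpoonup p$ and $\|v_n\|\to\|p\|$ imply $v_n\to p$.

**Corollary 2.2.** *Let $E$ be reflexive and strictly convex, with a Fréchet differentiable norm and the Kadec–Klee property. Then $f=\frac12\|\cdot\|^2$ satisfies (F). Under the remaining hypotheses of Theorem 2.1, algorithm (3) with $\nabla f=J$ therefore converges strongly to $P^f_\Omega(x_1)$.*

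*Proof.* Only total convexity needs checking; it is known from [12], and the argument is short. Suppose that $\|v_n-p\|=t>0$ and $D(v_n,p)\to0$. Since $D(v_n,p)\ge\frac12(\|v_n\|-\|p\|)^2$, we have $\|v_n\|\to\|p\|$. A subsequence converges weakly to some $q$ with $D(q,p)=0$, and $q=p$ by strict convexity. By the Kadec–Klee property this subsequence converges to $p$ in norm, a contradiction. □

It remains to justify the condition on $\{\alpha_n\}$. A sequence in $[0,1]$ violates it exactly when it tends to $1$.

**Proposition 2.3.** *Let $\alpha_n\in[0,1]$ and $\alpha_n\to1$. There are data on $E=C=\mathbb R$ that satisfy all the other hypotheses of Theorem 2.1, and all the printed hypotheses of [7, Theorem 2.1], for which $\{x_n\}$ does not converge to a point of $\Omega$.*

*Proof.* Put $e_1=1$ and $e_{n+1}=e_n^2/8$. For $\tau<1$, let $\rho(\tau)$ be the least element of the finite set $\{1\}\cup\{e_{n+1}:\alpha_n\le\tau\}$. For $\tau\ge1$, let $\rho(\tau)=1$. Then $\psi(s)=1+\int_1^s\rho(\tau)\,d\tau$ is an increasing homeomorphism of $\mathbb R$, and
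$$\psi(s)=s\quad(s\ge1),\qquad\psi(\alpha_n)\ge1-e_{n+1}.$$
Let $f$ be a primitive of $\psi^{-1}$, so that $(f^*)'=\psi$. The function $f$ is $C^1$, strictly convex and strongly coercive, hence Legendre. By compactness it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.

Take one index, $Tx\equiv\{\psi(0)\}$, $\kappa=0$, $g=0$, $r_n=1$ and $x_0=2$. Then $u_n=y_n$ and $\Omega=\{\psi(0)\}$, where $\psi(0)<1$. It suffices to prove by induction that
$$1+e_n\le x_n\le2,\qquad C_n\cap(-\infty,2]=(-\infty,x_n].$$
This holds for $n=1$; assume it for $n$. If $\alpha_n=1$, then $C_{n+1}=C_n$ and $x_{n+1}=x_n$, so it holds for $n+1$. Otherwise put $L=[\alpha_nx_n,x_n]=[f'(y_n),f'(x_n)]$. Since $D(v,\psi(s))=f(v)+f^*(s)-vs$, we have
$$D(v,x_n)-D(v,y_n)=\int_L(\psi(s)-v)\,ds .$$
Hence $C_{n+1}=(-\infty,b]$ and $x_{n+1}=b$, where $b\le x_n$ is the mean of $\psi$ over $L$.

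If $\alpha_nx_n\ge1$, then $b\ge(1+x_n)/2\ge1+e_{n+1}$. If $\alpha_nx_n<1$, note that $L$ has length at most $2$, that $\int_1^{x_n}(\psi(s)-1)\,ds\ge e_n^2/2$, and that $\psi-1\ge-e_{n+1}$ on $L$. These facts give $b-1\ge e_n^2/4-e_{n+1}=e_{n+1}$. □

**Remark 2.4.** The proof in [7] rests on seven lemmas, five of them quoted from the literature. The proof of Theorem 2.1 draws only on basic facts about convexity and weak compactness, and on the matrix minimax theorem for the existence of $u_{n,i}$. It does not use the variational characterization of Bregman projections, sequential consistency, or the uniform continuity of $\nabla f$ or $\nabla f^*$. It needs no prior proof that $F(T_i)$ and $EP(g_i)$ are closed and convex. Because of (5) and Lemma 1.1, it also needs no preliminary bound on $y_{n,i}$, $z_{n,i}$, $u_{n,i}$ or their gradients. The index set may be uncountable, as in [7].
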